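# AUDIT: Optimal Strong-FWER Power under Arbitrary Cross-Block Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypotheses often come in blocks whose internal law can be modelled while the dependence between blocks is unknown. In this setting, power-optimal strong family-wise error rate (FWER) control has been understood only among block-separable rules. We characterize the optimum over all procedures. We introduce AUDIT (Aggregated Upper-bound Dependence-Invariant Testing), which replaces the fixed levels in Bonferroni's sum by estimated local error rates, and prove three results. (i) AUDIT controls the FWER in finite samples under every coupling of the blocks. (ii) In every dominated model, for any block size and heterogeneous blocks, the optimal average power is given by single-block linear programs, up to a slack that does not depend on the model. A randomized form of AUDIT attains this value. (iii) For Gaussian blocks with arbitrary null sets, we find the sharp discovery boundary and reach it without knowing the alternatives. When sparse signals fill blocks of size $b$, the optimal procedure divides the sample size required by block-separable rules by $b$ if the effect size is known, and by $(b+1)/2$ if it is unknown. No such saving is possible if the alternatives are nonparametric.

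*Keywords:* multiple testing; strong family-wise error rate; arbitrary dependence; optimal power; expected shortfall.

## 1 Introduction

A genomic study may test each variant in several tissues, and an online platform may compare several challengers with a baseline in each experiment. The design describes the joint law of the statistics within one such block. It says much less about the dependence between blocks, which share subjects, batches or time periods. A confirmatory analysis should therefore control the FWER for every joint law that has the specified block marginals. We ask how much power this requirement allows.

Three lines of work bear on the question.

*(i) Dependence-robust procedures* include those of Holm (1979) and Hommel (1983, 1986), graphical procedures (Bretz et al., 2009), and closures of admissible $p$-value mergers (Vovk et al., 2022). They use marginal $p$-values and ignore the block model.

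*(ii) Adaptive and screening procedures* estimate the effective multiplicity (Finner and Gontscharuk, 2009; Wang et al., 2022; Yu and Guo, 2026). They need independence assumptions, or validity conditional on all screening statistics.

*(iii) Objective-driven procedures* maximize power under the FWER constraints (Rosset et al., 2022; Dubey and Huo, 2025). For independent, exchangeable tests, the optimum has been computed with up to 21 hypotheses (Dubey and Huo, 2026a). Karmakar et al. (2025) give a fast heuristic, also under independence.

The closest work is BOOST (Dubey and Huo, 2026b). For blocks of size three, it is the most powerful rule that fixes a level for each block and then tests the blocks in isolation. That paper leaves the unrestricted optimum between a Šidák lower bound and a single-test upper bound, and asks whether block-separable rules attain it.

**Our contributions.**

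- **A Bonferroni inequality with estimated error rates.** Each block supplies an upper bound on its own error probability, and only the sum is checked. The bounds need no multiplicity adjustment, whatever the dependence (Theorem 3.2).
- **The unrestricted optimum.** No procedure does essentially better than this construction. Theorem 3.3 reduces the problem over all procedures, configurations and couplings to single-block linear programs. It is non-asymptotic, and its constants are universal.
- **A sharp and adaptive Gaussian boundary.** The multiplicity of a null parameter is the number of blocks observed near it, rather than the total number of blocks (Theorem 3.4).
- **The cost of separability.** Over a range of signal strengths, the optimal power tends to one while the power of every block-separable rule tends to zero (Corollary 3.5). At the boundary we compute the exact limiting power (Theorem 3.6).

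Several ingredients have precedents. Berger and Boos (1994) and Romano et al. (2014) bound error rates over confidence sets for a nuisance parameter. Liu and Lin (2026) estimate the type I error from a large ensemble of composite-null tests. Hommel's robust closure implicitly bounds the number of true nulls under arbitrary dependence. Expected-shortfall bounds on sums are standard in risk aggregation (Bernard et al., 2014), and dividing a level by a uniform variable is the device of Ramdas and Manole (2023). Our use of linear programming duality follows Rosset et al. (2022). The main new step is the converse, which turns a single-block dual solution into an obstruction for every global procedure.

## 2 Preliminaries and Problem Formulation

### 2.1 Block model and decision rules

There are $B$ blocks of $b$ hypotheses each. Block $j$ has a parameter $\theta_j\in\Theta_j$ and an observation $X_j\sim Q_{j,\theta_j}$. Its true nulls form the set $I_j(\theta_j)\subseteq[b]$. All spaces are standard Borel, $I_j$ is measurable, and $Q_{j,\theta}$ has a jointly measurable density $q_{j,\theta}$ with respect to a $\sigma$-finite measure. We write $Q\psi=\int\psi\,dQ$.

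A *coupling* is any joint law of $(X_1,\dots,X_B)$ with these marginals. A procedure, possibly randomized, uses all the data to choose rejection sets $S_j\subseteq[b]$. It is *valid* at level $\alpha\in(0,1)$ if

$$
\mathbb P\{S_j\cap I_j(\theta_j)\neq\emptyset\text{ for some }j\}\le\alpha
\quad\text{for all }(\theta_j)\text{ and all couplings}. \tag{1}
$$

**Power.** The objective is specified by distributions $G_j$ on $\Theta_j$. Draw the pairs $(\theta_j,X_j)$ independently, with $\theta_j\sim G_j$. Let $F_j$, with density $f_j$, be the resulting law of $X_j$. Let $N$ be the number of false nulls, and assume $n=\mathbb EN>0$. The average power is

$$
\Pi=\frac1n\,\mathbb E\sum_{j=1}^B|S_j\setminus I_j(\theta_j)|.
$$

The $G_j$ play no role in (1). The objective of BOOST is the case where each $G_j$ is a point mass at the complete alternative. Power *under a coupling* means that the $\theta_j$ are drawn as above, but the observations may be dependent given them.

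### 2.2 Target problem: the unrestricted optimum

Our target is $\Pi^*$, the supremum of $\Pi$ over all valid procedures.

A *local rule* $d$ for block $j$ chooses $S_j$, possibly at random, from $X_j$ alone. Its error probability and its contribution to power are

$$
e_j(d,\theta)=Q_{j,\theta}\{S_j\cap I_j(\theta)\ne\emptyset\},\qquad
\pi_j(d)=n^{-1}\mathbb E|S_j\setminus I_j(\theta_j)|.
$$

A procedure is *block-separable* if it applies local rules with $\sum_j\sup_\theta e_j(d_j,\theta)\le\alpha$. This class contains BOOST with any Bonferroni allocation. We denote its optimal power by $\Pi^{\rm sep}$.

## 3 Main Result

### 3.1 Audited rules and finite-sample strong-FWER validity

A separable procedure charges each block for its worst parameter value. We let the data determine the charge.

**Definition 3.1 (Audit).** Let $0<a\le1$. A measurable function $\psi\ge0$ is an *$a$-audit* for the local rule $d$ in block $j$ if

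$$
e_j(d,\theta)\le\widetilde Q\psi
\quad\text{for all }\theta\in\Theta_j\text{ and all probability measures }\widetilde Q\le Q_{j,\theta}/a. \tag{2}
$$

Equivalently, the mean of the lowest $a$-fraction of $\psi(X_j)$ is at least the true error probability.

Audits are easy to construct. Suppose $\hat e\ge0$ is an upper confidence bound, with $Q_{j,\theta}\{\hat e<e_j(d,\theta)\}\le a_0<a$ for all $\theta$. Under each $\widetilde Q$ in (2), the bound holds with probability at least $1-a_0/a$. Hence

$$
\psi=\frac{a}{a-a_0}\,\hat e \tag{3}
$$

is an $a$-audit.

> **Algorithm 1: AUDIT**
>
> **Input:** local rules $d_j$ with $\alpha$-audits $\psi_j$.
>
> 1. Compute $\sum_j\psi_j(X_j)$.
> 2. If the sum is at most $\alpha$, apply every $d_j$. Otherwise reject nothing.

**Theorem 3.2 (Validity).** *Algorithm 1 satisfies (1).*

See Appendix S1 for the proof. Constant audits recover the block-separable class. In general, the only communication between blocks is one sum, so the evaluation cost remains linear in $B$.

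### 3.2 Power optimality among all procedures

For $0<a\le1$ and $t\ge0$, define

$$
v_a(t)=\sup\Big\{\sum_j\pi_j(d_j):\ \psi_j\text{ is an $a$-audit for }d_j,\ \ \sum_jF_j\psi_j\le t\Big\}.
$$

Put $v_a(t)=1$ for $a>1$. This function is nondecreasing in both arguments. It is concave in $t$, because (2) is linear in $(d,\psi)$. Weak duality and a supergradient at $t>0$ therefore give, for $a\le 1$,

$$
v_a(t)=\min_{\kappa\ge0}\Big\{\kappa t+\sum_jh_j(\kappa)\Big\},\qquad
h_j(\kappa)=\sup_{(d,\psi)}\{\pi_j(d)-\kappa F_j\psi\}. \tag{4}
$$

The last supremum runs over local rules with $F_j$-integrable $a$-audits. Each $h_j$ is the value of a linear program for one block, and the blocks interact only through $\kappa$. Finally, set

$$
V_\alpha(t)=\int_0^1v_{\alpha/u}(t)\,du=\alpha+\int_\alpha^1v_{\alpha/u}(t)\,du .
$$

> **Algorithm 2: Randomized AUDIT**
>
> **Input:** an integer $k\ge4$. Put $\eta=1/k$ and $a_l=(1-\eta)\alpha k/l$ for $l\in[k]$.
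>
> 1. For each $l$ with $a_l\le1$, fix rules and audits $(d_j^l,\psi_j^l)$ that solve the program $v_{a_l}(\alpha\eta^3)$ to the desired accuracy. For $a_l>1$, let $d^l_j$ reject everything and put $\psi^l_j=0$.
> 2. If $\sum_j\psi_j^l(X_j)>\eta\alpha$ for some $l$, reject nothing.
> 3. Otherwise draw $L$ uniformly from $[k]$ and apply the rules $d_j^L$.

**Theorem 3.3 (The unrestricted optimum).** *Let $\eta=1/k$ for an integer $k\ge4$, and suppose $n\ge b\eta^{-3}$. In every model of Section 2,*

$$
V_\alpha(\alpha\eta^3)-4\eta\ \le\ \Pi^*\ \le\ V_\alpha(\eta^{-3})+7\eta. \tag{5}
$$

*Algorithm 2 is valid. Up to the accuracy chosen in Step 1, its power is at least the left side under every coupling. The upper bound holds even for procedures that satisfy (1) only for couplings that are mixtures of two product laws.*

Appendix S1 proves the lower bound and Appendix S2 the upper bound.

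For identical blocks, averaging the pairs $(d_j,\psi_j)$ shows that one common pair suffices. Then $v_a(t)$ depends on $t$ and $B$ only through $t/B$. Apart from the additive $\eta$ terms, the two sides of (5) are thus the same function, evaluated at multiplicities whose ratio depends only on $\alpha$ and $\eta$. In the Gaussian problems below, this slack disappears in the limit.

Up to the same slack, the theorem has two further consequences. Independence is the least favourable coupling for power. Also, guarding against one hidden binary variable costs as much as guarding against arbitrary dependence.

### 3.3 Gaussian blocks with unknown alternatives

Fix $b$ and $\alpha$, and let $B\to\infty$. Suppose $X_j\sim N(\theta_j,I_b)$, where $\theta_j$ lies in a closed set $\Theta\subseteq\mathbb R^b$. Hypothesis $H_{ji}$ states that $\theta_j\in C_i$, for a nonempty closed set $C_i\subseteq\Theta$. After whitening, this covers any known nonsingular within-block covariance. It includes one-sided, two-sided and conjunction hypotheses.

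Let $G_j=G$. The sets and $G$ may vary with $B$. Define

$$
m(\nu)=B\int e^{-|\nu-\theta'|^2/2}\,G(d\theta'),\qquad
\Lambda_i(\theta)=\sup_{\nu\in C_i}m(\nu)\,e^{-|\theta-\nu|^2/2}. \tag{6}
$$

Up to a constant, $m(\nu)$ is the expected density of observed blocks at $\nu$. The fraction of false nulls with $\Lambda_i\le B^x$ is

$$
\Gamma(x)=\frac Bn\sum_{i=1}^bG\{\theta\notin C_i:\Lambda_i(\theta)\le B^x\}.
$$

Define $\Gamma^{\rm sep}$ in the same way, with $m(\nu)$ replaced by $B$.

The next procedure estimates $m$ and does not use $G$. Let $T(x)=\mathbb P(|\xi|\ge x)$ for $\xi\sim N(0,I_b)$, and let $\omega=\sqrt b/2$. For $z\in\mathbb Z^b$, put

$$
A_z=z+[-\tfrac12,\tfrac12)^b,\qquad \beta_z=\prod_{i=1}^b\frac1{3(1+|z_i|)^2},
$$

and define $R_z$ by $T(R_z-\omega)=\alpha\beta_z/4$. Then $\sum_z\beta_z\le1$ and $R_z=O(\sqrt{\log(2+|z|)})$.

> **Algorithm 3: Adaptive AUDIT for Gaussian blocks**
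>
> 1. Compute $\hat m_z=2\,\#\{j:|X_j-z|\le R_z\}$. Only finitely many are nonzero.
> 2. Reject $H_{ji}$ if $\hat m_z\,T(|X_j-z|-\omega)\le\alpha\beta_z/2$ for every $z$ with $A_z\cap C_i\neq\emptyset$.

**Theorem 3.4 (Sharp adaptive boundary).** *Algorithm 3 is valid for every $B$. Suppose $n\to\infty$ and $G$ is supported in a centred ball of radius $B^{o(1)}$. Then, for each fixed $\varepsilon>0$:*

1. *Algorithm 3 has power at least $\Gamma(-\varepsilon)-o(1)$ under every coupling.*
2. $\alpha+(1-\alpha)\Gamma(-\varepsilon)-o(1)\le\Pi^*\le\alpha+(1-\alpha)\Gamma(\varepsilon)+o(1)$.
3. $\Gamma^{\rm sep}(-\varepsilon)-o(1)\le\Pi^{\rm sep}\le\Gamma^{\rm sep}(\varepsilon)+o(1)$.

See Appendix S3 for the proof. The baseline $\alpha$ in part 2 is the power of rejecting everything with probability $\alpha$. Beyond this trivial power, the discovery boundary is $\Lambda_i(\theta)=B^{o(1)}$, and knowing $G$ does not move it.

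### 3.4 The cost of separability and of unknown alternatives

We now consider signals that fill whole blocks. Test $H_{ji}:\theta_{ji}\le0$, with objective

$$
G=(1-\rho)\delta_0+\rho\,\delta_{\mu\mathbf 1},\qquad \mu>0,\quad \rho\le\tfrac12,\quad \rho B=B^{s+o(1)},\quad 0<s\le1. \tag{7}
$$

We keep this objective fixed and vary the model over which validity is required. Coordinates within a block are independent in all three models.

**Corollary 3.5 (Aligned signals).** *Let $\mu^2=2r\log B$ with $r$ fixed. Then $\Pi^*\to1$ if $r>r^*$ and $\Pi^*\to\alpha$ if $r<r^*$, where $r^*$ is as follows.*

| Model | $r^*$ |
|---|---|
| (K) Known effect: $\Theta=\{0,\mu\}^b$ | $\max\{1/b,\ s/2\}$ |
| (P) Unknown Gaussian means: $\Theta=\mathbb R^b$ | $\max\{2/(b+1),\ s/2\}$ |
| (N) Each false null has an arbitrary nonincreasing $p$-value density | $1$ |

*In all three models, $\Pi^{\rm sep}\to1$ if $r>1$ and $\Pi^{\rm sep}\to0$ if $r<1$.*

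Since $\mu^2$ is proportional to sample size, $1/r^*$ is the factor saved over block-separable rules. For triples with unknown means it is exactly two. The dependence-robust procedures listed in Section 1 are valid in model (N), so none of them achieves any such saving.

For the complete-alternative objective $\rho=1$, the same calculation gives $r^*=1/2$ in (K) and (P). Hence $\Pi^*-\Pi^{\rm sep}\to1$ for $1/2<r<1$. This also answers the question of Dubey and Huo (2026b) negatively under independence. Indeed, our procedures remain valid there, and a Šidák budget only enlarges the sum of the block levels to at most $-\log(1-\alpha)$.

Theorem 3.3 is precise enough to resolve the critical window.

**Theorem 3.6 (Exact limiting power).** *In model (P) with objective (7), let $b\ge2$, $s<4/(b+1)$, and $\mu=2\sqrt{\log B/(b+1)}+\tau$ with $\tau$ fixed. Then*

$$
\Pi^*\longrightarrow\alpha+\int_\alpha^1\Phi\!\left(\frac{(b+1)\tau+\sqrt{b-1}\,\Phi^{-1}(\alpha/u)}{\sqrt{b+3}}\right)du .
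$$

Appendix S4 proves both results.

## 4 A Finite-Sample Example

The gain is visible at realistic sizes. Take model (K) with $b=3$, $B=10^4$, $\mu=5$, $\rho=0.1$ and $\alpha=0.05$. Write $x_{(1)}\le x_{(2)}\le x_{(3)}$ for a sorted block. Reject all three hypotheses if $x_{(1)}>3.1$. Call a block *flagged* if $x_{(1)}\le2$ and $x_{(2)}>2.5$, and put

$$
\psi=10^{-6}+0.004\cdot\mathbf 1\{\text{flagged}\}.
$$

**Validity.** With two or three true nulls, the local error is below $10^{-6}$. With one true null it is below $10^{-3}$, and the block escapes the flag with probability at most $\Phi(-2)+2\Phi(-2.5)<0.0375$. The flag then has probability at least $1/4$ under every $\widetilde Q$ in (2). So $\psi$ is a $0.05$-audit.

**Power.** The audit passes when at most ten blocks are flagged. The number flagged is binomial, with mean at most $27000\,\Phi(-2.5)^2+3000\,\Phi(-3)<5.1$. A Poisson variable with mean $5.1$ is at most ten with probability above $0.984$, and the Poisson approximation error is below $0.003$. A rejected block is never flagged. Therefore

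$$
\Pi(\text{AUDIT})\ge0.98\,\Phi(1.9)^3>0.89 .
$$

For a separable procedure, the average of the local rules has error at most $\alpha/B$. The Neyman–Pearson lemma for $(0,5,5)$ against $(5,5,5)$ gives

$$
\Pi^{\rm sep}\le\Phi\big(5+\Phi^{-1}(5\times10^{-6})\big)<0.73 .
$$

This unoptimized audit thus misses fewer than half as many signals as the best separable rule, with the same FWER guarantee.

## 5 Discussion and Outlook

Under arbitrary cross-block dependence, local decisions are essentially sufficient, but fixed local budgets are not. The useful global information is how many blocks could plausibly have a parameter at which the local rule makes errors. Theorem 3.3 shows that a few sums capture this information.

**Limitations.** The bounds (5) are not an exact finite-sample identity. They require the expected number of false nulls to be large relative to the block size. Algorithm 3 has conservative constants. Validity depends on the block model, and case (N) shows that some restriction on the alternatives is necessary for a first-order gain. An audit tuned to the wrong objective remains valid but may reject nothing. Audited procedures also need not be monotone in the $p$-values.

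**Extensions.** We have not characterized the larger class of procedures that are valid only for independent blocks. It also remains open whether the second-order power in Theorem 3.6 can be attained without knowing $G$.

# Supplementary Material

We use two elementary facts throughout. Put $\gamma=b/n$. A sum of independent $[0,\gamma]$-valued variables with total mean at most one has variance at most $\gamma$.

Also, define $V_{\alpha'}(t)=\int_0^1v_{\alpha'/u}(t)\,du$ for every $\alpha'>0$. For $0<c<1$, a change of variables gives $V_{c\alpha'}\ge cV_{\alpha'}$. Since $V_{\alpha'}\le 1$,

$$
V_{\alpha'}(t)\le V_{c\alpha'}(t)+1-c. \tag{S1}
$$

## S1 Validity and attainment

**Lemma S1.** *Let $\psi_j$ be $a$-audits for $d_j$. If $\sum_je_j(d_j,\theta_j)>\delta$, then $\mathbb P\{\sum_j\psi_j(X_j)\le\delta\}<a$ under every coupling.*

*Proof.* Call the event $E$, and suppose $\mathbb P(E)\ge a$. The law of $X_j$ given $E$ is at most $Q_{j,\theta_j}/a$. By (2),

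$$
\delta\ge\sum_j\mathbb E[\psi_j(X_j)\mid E]\ge\sum_je_j(d_j,\theta_j),
$$

a contradiction. ∎

### S1.1 Proof of Theorem 3.2

Fix the parameters and the coupling. If $\sum_je_j(d_j,\theta_j)\le\alpha$, the union bound gives (1). Otherwise, by Lemma S1, the probability of making any rejection is less than $\alpha$. ∎

### S1.2 Proof of the lower bound in Theorem 3.3

*Validity.* Fix the parameters and the coupling, and draw $L$ in advance, independently of the data. Let $l^*$ be the largest $l$ with $\sum_je_j(d_j^l,\theta_j)>\eta\alpha$, or zero if there is none.

By the union bound, a false rejection with $L>l^*$ has probability at most $\eta\alpha$. If $l^*\ge1$, Lemma S1 shows that Step 2 is passed with probability at most $\min(1,a_{l^*})$. A rejection with $L\le l^*$ therefore has probability at most $(l^*/k)a_{l^*}=(1-\eta)\alpha$. The two bounds sum to $\alpha$.

*Power.* Put $t=\alpha\eta^3$ and ignore the arbitrarily small optimization error. Without Step 2, the power under any coupling would be

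$$
\frac1k\sum_{l=1}^kv_{a_l}(t)\ \ge\ \int_\eta^1v_{(1-\eta)\alpha/u}(t)\,du\ \ge\ V_\alpha(t)-2\eta,
$$

by monotonicity and (S1). By Markov's inequality, Step 2 stops the procedure with probability at most $kt/(\eta\alpha)=\eta$. The resulting loss of power is at most

$$
\mathbb E[N/n;\ \text{stop}]\le\eta+\mathbb E(N/n-1)_+\le\eta+\sqrt\gamma\le2\eta .
$$

This proves the bound. ∎

## S2 Proof of the upper bound in Theorem 3.3

We construct a second explanation of the same data, in which the parameters are replaced by *decoys*. Validity limits how often a procedure can reject a hypothesis that is true under the decoys. We choose them so that any power beyond $v_a(t)$ forces such rejections.

In the next two lemmas we fix one block, omit its index, and fix $a\in(0,1]$.

### S2.1 A dual solution

**Lemma S2.** *Let $\kappa,\epsilon>0$. There are finitely many parameters $\theta^l$, weights $M_l>0$ and functions $p_l\ge0$ such that*

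$$
p_l\le q_{\theta^l}/a,\qquad \int p_l\ge1-\eta,\qquad \sum_lM_lp_l\le\kappa f, \tag{S2}
$$

*and*

$$
\sup_d\Big\{\pi(d)-\sum_lM_le(d,\theta^l)\Big\}\le h(\kappa)+\epsilon. \tag{S3}
$$

*Proof.* Represent a local rule by its probabilities $d(S\mid x)$ for $S\subseteq[b]$. The set $\mathcal K$ of all pairs $(d,\psi)$ with $0\le\psi\le1/\eta$ is convex and weak-* compact in a finite product of $L^\infty$ spaces.

Let $\mathcal M$ be the convex cone of finitely supported nonnegative measures on pairs $(\theta,\tilde q)$, where $\tilde q\le q_\theta/a$ is a probability density. Consider

$$
\mathcal L(d,\psi;M)=\pi(d)-\kappa\int\psi f-\sum_lM_l\Big\{e(d,\theta^l)-\int\psi\tilde q_l\Big\}.
$$

Its infimum over $M$ is $-\infty$ unless $\psi$ is an $a$-audit for $d$. Hence $\sup_{\mathcal K}\inf_{\mathcal M}\mathcal L\le h(\kappa)$.

The minimax theorem of Fan (1953) allows the supremum and infimum to be exchanged when both sets are convex, the first is compact, and the function is affine in each argument and continuous in the first. These conditions hold here. Maximizing over $\psi$, we obtain an $M$ with

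$$
\sup_d\Big\{\pi(d)-\sum_lM_le(d,\theta^l)\Big\}+\frac\Delta\eta\le h(\kappa)+\epsilon,
\qquad \Delta=\int\Big(\sum_lM_l\tilde q_l-\kappa f\Big)_+ .
$$

Put $p_l=\tilde q_l\min\{1,\kappa f/\sum_{l'}M_{l'}\tilde q_{l'}\}$, with $p_l=0$ where the denominator vanishes. Then $\sum_lM_l(1-\int p_l)=\Delta$.

Discard the indices with $\int p_l<1-\eta$. Their total weight is at most $\Delta/\eta$. Since $e\le1$, discarding them raises the supremum over $d$ by at most $\Delta/\eta$. The remaining indices satisfy (S2) and (S3). ∎

### S2.2 Decoy parameters

Define the posterior gain from rejecting $S$ by

$$
w(S,x)=\sum_{i\in S}w_i(x),\qquad w_i(x)=n^{-1}\mathbb P\{i\notin I(\theta)\mid X=x\}.
$$

It lies in $[0,\gamma]$.

**Lemma S3.** *Let $\kappa\ge\eta\gamma$ and $\epsilon>0$, and put $a'=(1-2\eta)a$. There are a label $Z$ jointly distributed with $X\sim F$, a parameter $\vartheta=\vartheta(Z)$, and a function $Y$ with the following properties.*

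1. *Given $Z$, the law of $X$ is at most $Q_\vartheta/a'$.*
2. *$0\le Y\le w([b],\cdot)$ and $FY\le h(\kappa)+\epsilon$.*
3. *Let $\ell(S,x)=\mathbb P\{S\cap I(\vartheta)\ne\emptyset\mid X=x\}$. For $F$-almost every $x$ and all $S$,*
$$
w(S,x)\le Y(x)+\kappa\eta^{-2}\ell(S,x).
$$

*Proof.* Take the objects of Lemma S2 and work on $\{f>0\}$. Put

$$
c_l=M_lq_{\theta^l}/f,\qquad
\mathcal N(S)=\{l:S\cap I(\theta^l)\ne\emptyset\},\qquad
Y=\max_{S\subseteq[b]}\Big\{w(S,\cdot)-\sum_{l\in\mathcal N(S)}c_l\Big\}.
$$

By pointwise maximization, $FY$ equals the left side of (S3). This gives property 2.

*Reducing the weights $c_l$.* For each $x$, form the following network:

- an edge of capacity $w_i(x)$ joins the source to each $i\in[b]$;
- an edge of infinite capacity joins $i$ to $l$ when $i\in I(\theta^l)$;
- an edge of capacity $c_l(x)$ joins $l$ to the sink.

Its minimum cut has value $w([b],x)-Y(x)$. Choose the maximum flow of least Euclidean norm, which is measurable in $x$. Let $\varphi_l(x)$ be the flow through $l$.

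By the max-flow min-cut theorem, the unused capacity at the source totals $Y(x)$. All flow through $S$ passes through $\mathcal N(S)$. Therefore

$$
0\le\varphi_l\le c_l,\qquad \sum_l\varphi_l\le\gamma,\qquad
w(S,\cdot)\le Y+\sum_{l\in\mathcal N(S)}\varphi_l. \tag{S4}
$$

*Drawing the label.* Define

$$
\sigma_l=\frac\eta\kappa\Big(\frac{M_lp_l}{f}+\eta\varphi_l\Big),\qquad \sigma=\sum_l\sigma_l,
$$

and set these functions to zero on $\{f=0\}$. By (S2) and (S4), $\sigma\le\eta+\eta^2\gamma/\kappa\le2\eta$.

Draw $(\theta,X)$ as in the objective. With probability $\sigma_l(X)$, set $Z=l$ and $\vartheta=\theta^l$. With the remaining probability, set $Z=(*,\theta)$ and $\vartheta=\theta$. Then

$$
\ell(S,\cdot)\ge\sum_{l\in\mathcal N(S)}\sigma_l\ge\frac{\eta^2}{\kappa}\sum_{l\in\mathcal N(S)}\varphi_l,
$$

so (S4) gives property 3.

Given $Z=l$, the density of $X$ is

$$
\frac{\sigma_lf}{\int\sigma_lf}\le\frac{p_l+\eta q_{\theta^l}}{1-\eta}
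\le\frac{1+\eta}{1-\eta}\,\frac{q_{\theta^l}}a\le\frac{q_{\theta^l}}{a'} .
$$

Given $Z=(*,\theta)$, it is proportional to $(1-\sigma)q_\theta$, and so is at most $q_\theta/(1-2\eta)\le q_\theta/a'$. This proves property 1. ∎

### S2.3 From one block to all procedures

Fix a valid procedure, and generate independent blocks as in the objective. Its power is $\mathbb EU$, where

$$
U=\sum_jw_j(S_j,X_j)
$$

and $w_j$ now denotes the posterior gain in block $j$.

Put $t=\eta^{-3}$ and fix $a\in(0,1]$. Let $\kappa_0$ attain the minimum in (4), and put $\kappa=\kappa_0+\eta\gamma$. Apply Lemma S3 independently in every block. Since $h_j$ is nonincreasing and $\gamma\le\eta^3$,

$$
\sum_jF_jY_j+\kappa t\le v_a(t)+\eta+B\epsilon. \tag{S5}
$$

*Step 1: errors under the decoys are rare.* Condition on all labels. The $X_j$ are independent, with laws $\widetilde Q_j\le Q_{j,\vartheta_j}/a'$. The mixture

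$$
a'\bigotimes_j\widetilde Q_j+(1-a')\bigotimes_j\frac{Q_{j,\vartheta_j}-a'\widetilde Q_j}{1-a'}
$$

is a coupling for the parameters $(\vartheta_j)$. Apply (1) to it and keep only the first component. After averaging over the labels, we get

$$
\mathbb P\{S_j\cap I_j(\vartheta_j)\ne\emptyset\text{ for some }j\}\le\alpha/a'. \tag{S6}
$$

This is the only use of validity, and it involves only mixtures of two product laws.

*Step 2: a tail bound for $U$.* Given the data and the rejection sets, the labels are independent with their single-block conditional laws. Put $W=\sum_j\ell_j(S_j,X_j)$. The left side of (S6) equals

$$
\mathbb E\Big[1-\prod_j\{1-\ell_j(S_j,X_j)\}\Big]\ge\mathbb E(1-e^{-W}).
$$

Since $e^{-1/\eta}\le\eta$, it follows that

$$
\mathbb P(W>1/\eta)\le\frac{\alpha}{a'(1-\eta)}\le\frac{\alpha'}a,\qquad \alpha'=\frac\alpha{1-3\eta}.
$$

By Chebyshev's inequality, $\sum_jY_j(X_j)$ exceeds its mean by more than $\eta$ with probability at most $\gamma/\eta^2\le\eta$. Property 3 gives $U\le\sum_jY_j(X_j)+\kappa\eta^{-2}W$. Combine these facts with (S5) and let $\epsilon\downarrow0$:

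$$
\mathbb P\{U>v_a(t)+2\eta\}\le\alpha'/a+\eta. \tag{S7}
$$

The variable $U$ does not depend on $a$, so (S7) holds for every $a\in(0,1]$.

*Step 3: integration.* Let $y(u)=\inf\{y:\mathbb P(\min(U,1)>y)\le u\}$. For $0<u<1-\eta$, (S7) gives

$$
y(u+\eta)\le v_{\alpha'/u}(t)+2\eta .
$$

When $\alpha'/u>1$, this inequality is trivial. Hence

$$
\mathbb E\min(U,1)=\int_0^1y(u)\,du\le V_{\alpha'}(t)+3\eta\le V_\alpha(t)+6\eta,
$$

using (S1). Finally, $U\le\sum_jw_j([b],X_j)$, and this sum has mean one and variance at most $\gamma$. So $\mathbb E(U-1)_+\le\sqrt\gamma\le\eta$, and $\mathbb EU\le V_\alpha(t)+7\eta$. ∎

## S3 Proof of Theorem 3.4

Write $\xi_j=X_j-\theta_j$ and $J(\theta,\nu)=m(\nu)e^{-|\theta-\nu|^2/2}$.

Fix $\delta\in(0,1)$ and let $R=o(\sqrt{\log B})$. The inequality $2xR\le\delta x^2+R^2/\delta$ and the Chernoff bound for $|\xi|^2$ give, uniformly in $x\ge0$,

$$
e^{-(x+R)^2/2}\ge B^{-o(1)}e^{-(1+\delta)x^2/2},\qquad
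T(x-R)\le B^{o(1)}e^{-(1-\delta)x^2/2}.
$$

Jensen's inequality then yields, uniformly in $\theta$ and $\nu$,

$$
B\,e^{-(|\theta-\nu|+R)^2/2}\int e^{-(|\nu-\theta'|+R)^2/2}\,G(d\theta')\ \ge\ B^{-\delta-o(1)}J(\theta,\nu)^{1+\delta}, \tag{S8}
$$

$$
B\,T(|\theta-\nu|-R)\int T(|\nu-\theta'|-R)\,G(d\theta')\ \le\ B^{\delta+o(1)}J(\theta,\nu)^{1-\delta}. \tag{S9}
$$

### S3.1 Validity of Algorithm 3

Let $m_z$ be the number of blocks with $\theta_j\in A_z$. For such a block, $|X_j-z|\le|\xi_j|+\omega$. It is therefore omitted from $\hat m_z$ with probability at most $\alpha\beta_z/4$. If $\hat m_z<m_z$, more than half of these blocks are omitted. By Markov's inequality,

$$
\mathbb P(\hat m_z<m_z\text{ for some }z)\le\sum_z\alpha\beta_z/2\le\alpha/2.
$$

Outside this event, a false rejection in a block with $\theta_j\in A_z$ forces $T(|\xi_j|)\le\alpha\beta_z/(2m_z)$. The variable $T(|\xi_j|)$ is uniform. A union bound over the blocks adds at most $\alpha/2$.

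### S3.2 Power of Algorithm 3

By a union bound, $\max_j|\xi_j|\le2\sqrt{\log B}$ with probability tending to one. On this event, $\hat m_z=0$ outside a deterministic lattice ball $\mathcal Z$ of radius $B^{o(1)}$. Enlarge $\mathcal Z$ so that its cubes cover the support of $G$. Then $|\mathcal Z|=B^{o(1)}$ and $\min_{\mathcal Z}\beta_z=B^{-o(1)}$. Choose $R\to\infty$ with

$$
R=o(\sqrt{\log B}),\qquad R\ge\max_{\mathcal Z}R_z+2\omega .
$$

Consider a pair $(\theta,i)$ with $\theta$ in the support of $G$ and $\Lambda_i(\theta)\le B^{-\varepsilon}$.

*Case 1: $\operatorname{dist}(\theta,C_i)\le2R$.* Let $A_z$ contain $\theta$. Every point of $A_z$ lies within $3R$ of a point of $C_i$ nearest to $\theta$. Hence $\Lambda_i(\theta)\ge BG(A_z)e^{-13R^2/2}$, so $BG(A_z)\le B^{-\varepsilon+o(1)}$. Summing over $\mathcal Z$ shows that all pairs in this case contribute $o(1)$ to $\Gamma(-\varepsilon)$.

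*Case 2: $\operatorname{dist}(\theta,C_i)>2R$.* Condition on $\theta_j=\theta$. Take $z\in\mathcal Z$ and $\nu\in A_z\cap C_i$. On $\{|\xi_j|\le R\}$, block $j$ is not counted in $\hat m_z$, and

$$
T(|X_j-z|-\omega)\le T(|\theta-\nu|-2R).
$$

Under any coupling, each other block is counted with probability at most $\int T(|\nu-\theta'|-2R)\,G(d\theta')$. By (S9), applied with $2R$,

$$
\mathbb E\big[\hat m_zT(|X_j-z|-\omega)\,;\,|\xi_j|\le R\ \big|\ \theta_j=\theta\big]\le B^{\delta-(1-\delta)\varepsilon+o(1)}.
$$

Choose $\delta$ so that the exponent is negative. Markov's inequality and a union bound over $\mathcal Z$ show that $H_{ji}$ is rejected with probability $1-o(1)$, uniformly over such pairs. This proves part 1.

For the lower bound in part 2, reject everything with probability $\alpha-\alpha_0$, and otherwise run Algorithm 3 at level $\alpha_0$. This procedure is valid. Let $B\to\infty$ and then $\alpha_0\downarrow0$.

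### S3.3 The upper bound in part 2

Fix $a\in(\alpha,1)$ and $t>0$. After averaging over blocks, a feasible point for $v_a(t)$ is a single pair $(d,\psi)$ with $F\psi\le t/B$. From now on, $d_i(x)$ denotes the probability that $d$ rejects coordinate $i$.

Take $R=(\log B)^{1/4}$ and $\nu\in C_i$. For large $B$, the ball $\{|x-\nu|\le R\}$ has $Q_\nu$-probability at least $a$. Apply (2) to $Q_\nu$ conditioned on this ball, and compare $q_\nu$ with $f$ there:

$$
Q_\nu d_i\le\frac{t}{aB\int e^{-(|\nu-\theta'|+R)^2/2}\,G(d\theta')}.
$$

Comparing $q_\theta$ with $q_\nu$ on $\{|x-\theta|\le R\}$ gives

$$
Q_\theta d_i\le T(R)+e^{(|\theta-\nu|+R)^2/2}\,Q_\nu d_i. \tag{S10}
$$

If $\Lambda_i(\theta)>B^\varepsilon$, choose $\nu\in C_i$ with $J(\theta,\nu)>B^\varepsilon$. The last two displays and (S8), with $\delta<\varepsilon$, show that $Q_\theta d_i=o(1)$ uniformly. Thus $v_a(t)\le\Gamma(\varepsilon)+o(1)$.

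By monotonicity, $V_\alpha(t)\le\alpha/a+(1-\alpha/a)v_a(t)$. Apply Theorem 3.3, let $B\to\infty$, and then let $a\uparrow1$ and $\eta\downarrow0$.

### S3.4 Block-separable procedures

The averaged rule of a separable procedure satisfies $Q_\nu d_i\le\alpha/B$ for all $\nu\in C_i$. Substituting this in (S10) gives the upper bound in part 3.

For the lower bound, reject $H_{ji}$ when $T(\operatorname{dist}(X_j,C_i))\le\alpha/B$. A false rejection in block $j$ forces $T(|\xi_j|)\le\alpha/B$, so this rule is separable. If $Be^{-\operatorname{dist}(\theta_j,C_i)^2/2}\le B^{-\varepsilon}$, the tail bound preceding (S8) shows that, for large $B$, it rejects whenever $|\xi_j|\le(\log B)^{1/4}$. ∎

## S4 Proofs for aligned signals

Write $\theta=\mu\mathbf 1$. Under (7) we have $n\to\infty$. Any audit with $F\psi\le t/B$ also satisfies $Q_0\psi\le2t/B$. By symmetry, it suffices to treat coordinate 1.

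### S4.1 Proof of Corollary 3.5

*Models (K) and (P).* Here

$$
J(\theta,\nu)=(1-\rho)B\,e^{-(|\nu|^2+|\theta-\nu|^2)/2}+\rho B\,e^{-|\theta-\nu|^2}.
$$

The supremum of the second term over $C_1$ is $B^{s-2r+o(1)}$.

In (K), every $\nu$ satisfies $|\nu|^2+|\theta-\nu|^2=b\mu^2$. In (P), the minimum of this sum over $\nu_1\le0$ is $(b+1)\mu^2/2$, attained at

$$
\nu_*=(0,\mu/2,\dots,\mu/2).
$$

The supremum of the first term is therefore $B^{1-br+o(1)}$ in (K) and $B^{1-(b+1)r/2+o(1)}$ in (P). Theorem 3.4 gives the stated thresholds. If $\rho=1$, the first term is absent and the threshold is $1/2$. With $m$ replaced by $B$, the supremum in (6) is $B^{1-r}$, which gives the separable threshold.

*Model (N).* Bonferroni's procedure has power tending to one when $r>1$. The separable upper bound follows from the submodel (K).

For the unrestricted upper bound, pass to the submodel in which coordinate $i$ has law

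$$
(1-\lambda_i)N(0,1)+\lambda_iN(\mu,1),\qquad \lambda_i\in[0,1],
$$

and is null exactly when $\lambda_i=0$. All these laws have nonincreasing one-sided $p$-value densities.

Fix $a<1$ and $t>0$. Choose $\delta>0$ with $(1-\delta)^{b-1}\ge a$, and let $P$ be the block law for $\lambda=(0,\delta,\dots,\delta)$. Then $Q_0\le P/a$, so (2) gives $Pd_1\le2t/B$.

We also have $P\ge\delta^{b-1}Q_\nu$ for $\nu=(0,\mu,\dots,\mu)$. Hence $Q_\nu d_1=O(1/B)$. By (S10), $v_a(t)\to0$ when $r<1$. Theorem 3.3 now gives $\Pi^*\to\alpha$. ∎

### S4.2 Proof of Theorem 3.6

Put $\Delta_0=|\nu_*|=\mu\sqrt{b-1}/2$ and $\Delta_1=|\theta-\nu_*|=\mu\sqrt{b+3}/2$. For fixed $y$ and $c$, define

$$
\begin{aligned}
E(y,c)&=B\exp\{-(\Delta_0^2+\Delta_1^2)/2-\Delta_0y-\Delta_1c\}\\
&=\exp\Big\{-\tfrac\mu2\big[(b+1)\tau+\sqrt{b-1}\,y+\sqrt{b+3}\,c\big]+O(1)\Big\}.
\end{aligned}
$$

Let $c(y)=-\{(b+1)\tau+\sqrt{b-1}\,y\}/\sqrt{b+3}$. Then $E(y,c)\to0$ if $c>c(y)$, and $E(y,c)\to\infty$ if $c<c(y)$.

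We show that, for all $a\in(0,1)$ and $t>0$,

$$
v_a(t)\to\Phi(-c(y_a)),\qquad y_a=\Phi^{-1}(a). \tag{S11}
$$

The limit does not depend on $t$. Dominated convergence and Theorem 3.3, with $\eta\downarrow0$, then give the theorem.

*Upper bound in (S11).* The half-space $\{\langle x-\nu_*,\nu_*\rangle\le\Delta_0y_a\}$ has $Q_{\nu_*}$-probability $a$. On it, $q_{\nu_*}/q_0\le e^{\Delta_0^2/2+\Delta_0y_a}$. By (2),

$$
Q_{\nu_*}d_1\le\frac{2t}{aB}\,e^{\Delta_0^2/2+\Delta_0y_a}.
$$

A second change of measure, on $\{\langle x-\theta,\theta-\nu_*\rangle\le\Delta_1c\}$, gives

$$
Q_\theta d_1\le\Phi(-c)+e^{\Delta_1^2/2+\Delta_1c}\,Q_{\nu_*}d_1\le\Phi(-c)+\frac{2t}{aE(y_a,c)}.
$$

Let $B\to\infty$ and then $c\uparrow c(y_a)$.

*Lower bound in (S11).* Fix $y<y_a$, $c>c(y)$ and a large constant $R$. The compact sets

$$
\mathcal E=\{\xi:|\xi|\le R,\ \langle\xi,\nu_*\rangle\ge\Delta_0y\},\qquad
\mathcal R=\{\zeta:|\zeta|\le R,\ \langle\zeta,\theta-\nu_*\rangle\ge\Delta_1c\}
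$$

do not depend on $B$. For large $R$ we have $a_0:=Q_0(\mathcal E^c)<a$.

Reject coordinate 1 when $X\in\theta+\mathcal R$, and set

$$
\psi_1(x)=\frac a{a-a_0}\sup\{Q_\nu(\theta+\mathcal R):\nu_1\le0,\ x-\nu\in\mathcal E\},
$$

with $\sup\emptyset=0$. This function is upper semicontinuous, hence measurable. Treat the other coordinates symmetrically. By the argument for (3) and a union bound, $\psi=\sum_i\psi_i$ is an $a$-audit. The power of the rule is at least $\Phi(-c)-T(R)$.

It remains to show that $BF\psi_1\to0$. Let $\nu_1\le0$, let $x=\nu+\xi$ with $\xi\in\mathcal E$, and let $\zeta\in\mathcal R$. Expand around $\nu_*$ and use $\theta-2\nu_*=(\mu,0,\dots,0)$:

$$
\begin{aligned}
|x|^2+|\theta+\zeta-\nu|^2
&\ge\Delta_0^2+\Delta_1^2+2\langle\nu_*,\xi\rangle+2\langle\theta-\nu_*,\zeta\rangle-2\mu\nu_1+|x-\nu_*|^2\\
&\ge\Delta_0^2+\Delta_1^2+2\Delta_0y+2\Delta_1c+|x-\nu_*|^2 .
\end{aligned}
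$$

Hence $B\psi_1(x)q_0(x)\le C\,E(y,c)\,e^{-|x-\nu_*|^2/2}$, with $C$ independent of $B$. Integrating gives $BQ_0\psi_1\to0$.

Finally, $\psi_1$ vanishes unless $x_1\le R$, and it is bounded by $C\Phi(R-\mu)$. Therefore

$$
\rho B\,Q_\theta\psi_1\le C\rho B\,\Phi(R-\mu)^2=B^{s-4/(b+1)+o(1)}\to0 .
$$

The pair is thus feasible for $v_a(t)$ when $B$ is large. Letting $R\to\infty$, $c\downarrow c(y)$ and $y\uparrow y_a$ proves (S11). ∎
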